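\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[round]{natbib}

\DeclareMathOperator{\SP}{SP}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Uniform Ergodicity\\ for Stereographic Multiple-Try Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stereographic multiple-try Metropolis (SMTM) is a gradient-free sampler that Wang and Yang proved to be uniformly ergodic for a class of light- and heavy-tailed targets. We give a short, self-contained proof of their theorem. It rests on one lower bound for the transition kernel, valid at every state and for every number of candidates. It needs no truncation near the north pole and no volume estimate on the sphere. The resulting rate does not depend on the number of candidates, holds also in the infinite-candidate limit, and requires no continuity of the target. Separately, we derive the high-dimensional scaling limits of SMTM from an exact formula for its proposal.
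\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates a distribution $\pi$ on $\Rd$ by running a chain that leaves $\pi$ invariant. In multiple-try Metropolis (MTM), due to \citet{liu2000}, each iteration draws $N$ candidates, selects one according to its weight, and then accepts or rejects it. The candidates can be evaluated in parallel, but a large $N$ does not always help. With globally-balanced weights the chain can stall in the tails \citep{gagnon2023}, and for a Gaussian target its spectral gap tends to zero as $N\to\infty$ \citep{caprio2025}. General limits on the gain from multiple proposals are given by \citet{pozza2024}.

Slow return from the tails can be addressed by moving the problem to a sphere. \citet{yang2024} introduced the stereographic random-walk Metropolis (SRWM) algorithm and proved it uniformly ergodic by a three-step minorization. \citet{bell2024} make this property uniform over tuning parameters; \citet{grazzi2026} reach heavier tails with a different projection; \citet{milinanni2026} bound mixing times from warm starts. \citet{wang2025} combined MTM and SRWM into stereographic multiple-try Metropolis (SMTM). Their main convergence theorem \citep[Theorem~2.4]{wang2025} states that SMTM with fixed $N$ is uniformly ergodic if $\pi$ is positive and continuous and its image on the sphere has a bounded density. Their proof confines all the random points of a transition to regions where the target and proposal densities are bounded below, and then invokes a geometric estimate of \citet{yang2024}.

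In this paper, we prove that theorem without such lower bounds. Write $\pi_S$ for the target on the sphere, $Q_S$ for the proposal density and $P_N$ for the SMTM kernel. We show that
\begin{equation}\label{eq:key}
P_N(z,\dee y)\ \ge\ \frac{1}{M}\,Q_S(z,y)\,\pi_S(\dee y),\qquad M:=\sup\pi_S .
\end{equation}
The right-hand side is free of $N$, and the target appears in it only through $M$ and as a measure to integrate against. Applying \eqref{eq:key} three times produces a positive continuous function on a compact set, and the theorem follows.

Several ingredients come from earlier work. The use of three steps is due to \citet{yang2024}. We obtain \eqref{eq:key} from the symmetric expression behind the usual proof of detailed balance for MTM \citep{liu2000}, which \citet{wang2025} also use for that purpose. For $N=1$, \eqref{eq:key} is the familiar bound $1\wedge(\pi_S(y)/\pi_S(z))\ge\pi_S(y)/M$; compare \citet{mengersen1996}. For multiple-try samplers whose proposals do not depend on the current state, \citet{yangliu2023} and \citet{bertholom2026} derive one-step minorizations, and exact rates, from expressions of the same kind. Our contribution is the observation that \eqref{eq:key} holds for SMTM and can replace all the truncations.

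The remainder is arranged as follows. Section~\ref{sec:smtm} defines SMTM and states the main theorem, whose entire proof is Appendix~\ref{app:main}. Section~\ref{sec:scaling} is an independent supplement on the scaling theorems of \citet{wang2025}. Section~\ref{sec:large} applies \eqref{eq:key} to the limit $N\to\infty$.

\section{Stereographic Multiple-Try Metropolis}\label{sec:smtm}

\subsection{Stereographic MCMC}

Let $\Sd\subset\mathbb{R}^{d+1}$ be the unit sphere, with north pole $\mathscr{N}=(0,\dots,0,1)$. For $R>0$, the stereographic projection from $\Sd\setminus\{\mathscr{N}\}$ to $\Rd$ and its inverse are
\[
\SP(z)=\frac{R\,(z_1,\dots,z_d)}{1-z_{d+1}},\qquad
\SP^{-1}(x)=\frac{(2Rx,\ \|x\|^2-R^2)}{\|x\|^2+R^2}.
\]
The image $\pi_S$ of $\pi$ under $\SP^{-1}$ has density $\pi_S(z)\propto\pi(x)(R^2+\|x\|^2)^d$ with respect to surface measure, where $x=\SP(z)$. A bimeasurable bijection preserves total variation, so we may study the chain on $\Sd\setminus\{\mathscr{N}\}$.

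Given a step size $h>0$, the proposal from $z$ is $(z+\xi)/\|z+\xi\|$, where $\xi$ is a centered Gaussian vector in the tangent space $z^\perp$ with variance $h^2$ in each direction. This maps $z^\perp$ bijectively onto the open hemisphere around $z$, and a point at angle $\vartheta$ from $z$ comes from $\|\xi\|=\tan\vartheta$. In polar coordinates the Jacobian is $\tan^{d-1}\vartheta\,\sec^2\vartheta/\sin^{d-1}\vartheta=\sec^{d+1}\vartheta$. With $t=z^Ty$, the proposal density is therefore
\[
Q_S(z,y)\propto t^{-(d+1)}\exp\Big(-\frac{t^{-2}-1}{2h^2}\Big)\quad\text{if }t>0,
\qquad Q_S(z,y)=0\quad\text{if }t\le0
\]
(see also \citealp{milinanni2026}). The first expression tends to $0$ as $t\downarrow0$. All we need for the main theorem is the consequence that
\begin{equation}\label{eq:Q}
Q_S\text{ is symmetric, continuous on }\Sd\times\Sd,\text{ and positive at angles below }90^\circ.
\end{equation}

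\subsection{Stereographic MTM}

Algorithm~\ref{alg:smtm} is the sampler of \citet{wang2025}, written on the sphere. Its weight function is
\[
\omega(z,y)=\big(\pi_S(y)/\pi_S(z)\big)^a,
\]
with $a=1$ in the globally-balanced case and $a=1/2$ in the locally-balanced case. For $N=1$ it reduces to SRWM.

\begin{algorithm}[ht]
\caption{One step of SMTM from $z=\SP^{-1}(x)$}\label{alg:smtm}
\begin{itemize}
\item Generate independent candidates $\hat z_1,\dots,\hat z_N\sim Q_S(z,\cdot)$.
\item Choose an index $j$ with probability proportional to $\omega(z,\hat z_j)$, and put $y=\hat z_j$.
\item Generate independent auxiliary points $z_1^*,\dots,z_{N-1}^*\sim Q_S(y,\cdot)$.
\item Move to $y$ with the following probability, and otherwise stay at $z$:
\begin{equation}\label{eq:alpha}
1\wedge\frac{\pi_S(y)\,\omega(y,z)\big/\big(\omega(y,z)+\sum_{i<N}\omega(y,z_i^*)\big)}
{\pi_S(z)\,\omega(z,y)\big/\sum_{i\le N}\omega(z,\hat z_i)}.
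\end{equation}
\end{itemize}
\end{algorithm}

We assume that $\pi$ is a positive measurable probability density on $\Rd$ with
\begin{equation}\label{eq:tail}
\sup_{x\in\Rd}\pi(x)(R^2+\|x\|^2)^d<\infty,
\end{equation}
which says that $M=\sup\pi_S$ is finite. One computation gives both the invariance of the target and the lower bound.

\begin{proposition}\label{prop:key}
If $\pi$ is positive and satisfies \eqref{eq:tail}, then for every $N\ge1$ and $a\in[0,1]$ the kernel $P_N$ is $\pi_S$-reversible and satisfies \eqref{eq:key}.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:key}.
\end{proof}

A chain is uniformly ergodic if its $n$-step law converges to the target in total variation, uniformly over the initial state. We use the convention $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$. The main theorem below contains \citet[Theorem~2.4]{wang2025}.

\begin{theorem}\label{thm:main}
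If $\pi$ is positive and satisfies \eqref{eq:tail}, then there is $\varepsilon\in(0,1)$, depending only on $\pi$, $R$ and $h$, such that for all $N\ge1$, $a\in[0,1]$ and $n\ge0$,
\begin{equation}\label{eq:rate}
\sup_{z\ne\mathscr{N}}\|P_N^n(z,\cdot)-\pi_S\|_{\mathrm{TV}}\le(1-\varepsilon)^{\lfloor n/3\rfloor}.
\end{equation}
In particular, globally- and locally-balanced SMTM are uniformly ergodic.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

\begin{remark}
\citet[Lemma~A.2]{wang2025} bound the selection and acceptance probabilities separately. The unselected candidates appear in the numerator of \eqref{eq:alpha}, and that proof restricts all $2N-2$ extra points to shrunken hemispheres with a polar cap removed. The two intermediate states of a three-step path are restricted likewise, so the volume of the remaining paths must then be estimated. The final constant decays exponentially in $N$. We multiply the two probabilities before bounding them. The extra points then occur only in denominators, where $\pi_S\le M$ controls them wherever they fall.
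\end{remark}

\section{Optimal Scaling for SMTM}\label{sec:scaling}

Nothing in this section is needed for Theorem~\ref{thm:main}. Fix $N$ and $a$, and let $\pi(x)=\prod_{i=1}^df(x_i)$ with $f=e^g$. Assume that $g'$ and $g''$ are Lipschitz, $\E_f[X^2]=1$ and $\E_f[X^6]<\infty$. For fixed $\lambda,\ell>0$, define $R$, $\kappa$ and $h$ by
\[
R=\sqrt{\lambda d},\qquad \kappa=\frac{4\lambda}{(1+\lambda)^2},\qquad
\frac1{\sqrt{1+h^2(d-1)}}=1-\frac{\ell^2\kappa}{2d}.
\]
We exclude the case in which $\lambda=1$ and $f$ is standard Gaussian. All of these assumptions are made in \citet[Section~3]{wang2025}. Put $\I=\E_f[g'(X)^2]$ and $\sigma^2=\ell^2(\I-\kappa)$.

Let $\alpha_1^j$ be the probability \eqref{eq:alpha} for $y=\hat z_j$, and let $\alpha_2^j$ be its product with the probability of selecting $j$. Then $\alpha_k^j=\phi_k^j(w,v)$ at the log-ratios $w_i=\log(\pi_S(\hat z_i)/\pi_S(z))$ and $v_i=\log(\pi_S(z_i^*)/\pi_S(\hat z_j))$, where
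\begin{equation}\label{eq:phi}
\phi_1^j=1\wedge\frac{e^{w_j}s^*}{s},\qquad \phi_2^j=s\,\phi_1^j,\qquad
s=\frac{e^{aw_j}}{\sum_{i\le N}e^{aw_i}},\qquad
s^*=\frac{1}{1+\sum_{i<N}e^{a(w_j+v_i)}}.
\end{equation}

\begin{theorem}\label{thm:accept}
There are sets $H_d\subset\Rd$ with $\pi(H_d)\to1$ such that, for each current state $x\in H_d$ and each $j$, the proposals can be coupled with i.i.d.\ $\mathcal{N}(-\sigma^2/2,\sigma^2)$ variables $W=(W_i)_{i\le N}$, $V=(V_i)_{i<N}$ so that
\[
\sup_{x\in H_d}\E_x\big|\alpha_k^j-\phi_k^j(W,V)\big|=O(d^{-1/2}\log^2d),\qquad k=1,2.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:accept}.
\end{proof}

\begin{theorem}\label{thm:esjd}
For the stationary SMTM chain $X(t)$ in $\Rd$, the expected squared jumping distance satisfies
\[
\lim_{d\to\infty}\E\|X(1)-X(0)\|^2=N\ell^2\,\E[\phi_2^1(W,V)].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:esjd}.
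\end{proof}

These are Theorems~3.3 and~3.5 of \citet{wang2025}, where the first has error $o(d^{-1/4}\log d)$ and the second is restricted to $\lambda=1$. Our proofs apply the Taylor expansion of \citet{roberts1997} to an exact formula for the proposal. The jump length decouples from the acceptance probability because it concentrates, a device also used for the sub-Cauchy sampler in \citet{beyond2026}.

The limit in Theorem~\ref{thm:esjd} is a function of $\sigma$ divided by $\I-\kappa$. For Euclidean MTM with increments $\mathcal{N}(0,\ell^2I_d/d)$, the same calculation has no inward drift and no Jacobian term, and gives the same limit with $\kappa=0$ (compare \citealp{bedard2012}). Optimizing over $\ell$ therefore favors SMTM by the factor $\I/(\I-\kappa)$, as in \citet[Theorem~3.6]{wang2025}.

\section{Large $N$ Regime}\label{sec:large}

The counterpart of SMTM with $N=\infty$ is the ideal scheme $P_\infty$. It is the Metropolis--Hastings kernel with target $\pi_S$ and proposal density
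\[
Q_\infty(z,y)=\frac{\omega(z,y)\,Q_S(z,y)}{\int\omega(z,u)\,Q_S(z,u)\,\dee u}.
\]
Its uniform ergodicity \citep[Theorem~4.3]{wang2025} comes from the same inequality, with the same constant.

\begin{theorem}\label{thm:ideal}
Under the assumptions of Theorem~\ref{thm:main}, both \eqref{eq:key} and \eqref{eq:rate} hold for $N=\infty$, with the same $\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:ideal}.
\end{proof}

Integrating \eqref{eq:key} shows that, from every state and for every $N\le\infty$, the chain moves with probability at least $M^{-1}\min_{z\in\Sd}\int Q_S(z,y)\,\pi_S(\dee y)$. This is positive by \eqref{eq:Q} and compactness. Hence the stalling found by \citet{gagnon2023} for Euclidean MTM cannot occur for any positive target satisfying \eqref{eq:tail}.

\section{Conclusion}

Uniform ergodicity of SMTM follows from three facts. The spherical target is bounded, which gives \eqref{eq:key}; it charges every nonempty open set; and the continuous proposal density joins any two points in three steps. The resulting rate is uniform in the number of candidates. It does not quantify any gain from increasing $N$, and we make no claim about its dependence on the dimension.

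\appendix
\numberwithin{equation}{section}

\section{Proofs in Section~\ref{sec:smtm}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:key}}\label{proof:key}

\begin{proof}
Put $p=\pi_S/M$, so that $0<p\le1$. The candidates are exchangeable, so it suffices to count moves to the last one and multiply by $N$. Given $\hat z_N=y$, take independent $\hat z_i\sim Q_S(z,\cdot)$ and $z_i^*\sim Q_S(y,\cdot)$ for $i<N$, and set
\[
s=\frac{p(y)^a}{p(y)^a+\sum_{i<N}p(\hat z_i)^a}\ \ge\ \frac{p(y)}N,\qquad
s^*=\frac{p(z)^a}{p(z)^a+\sum_{i<N}p(z_i^*)^a}\ \ge\ \frac{p(z)}N.
\]
Both inequalities follow from $p\le p^a\le1$. The point $y$ is selected with probability $s$, and by \eqref{eq:alpha} it is then accepted with probability $1\wedge\frac{p(y)s^*}{p(z)s}$. Thus $P_N(z,\cdot)$ is an atom at $z$ plus a density $A_N(z,\cdot)$, where
\[
p(z)A_N(z,y)=N\,Q_S(z,y)\,\E\big[\,p(z)s\wedge p(y)s^*\,\big]\ \ge\ Q_S(z,y)\,p(z)\,p(y).
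\]
Exchanging $z$ and $y$ exchanges the roles of $s$ and $s^*$, so the middle expression is symmetric. This is detailed balance. Dividing the inequality by $p(z)$ gives \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
Three applications of \eqref{eq:key} give $P_N^3(z,\dee y)\ge G(z,y)\,\pi_S(\dee y)$, where
\[
G(z,y)=M^{-3}\iint Q_S(z,u)\,Q_S(u,v)\,Q_S(v,y)\,\pi_S(\dee u)\,\pi_S(\dee v).
\]
By \eqref{eq:Q}, $G$ is defined and continuous on all of $\Sd\times\Sd$, north pole included. It is also positive. Indeed, if $u$ and $v$ trisect a shortest arc from $z$ to $y$, each of the three angles is at most $60^\circ$. The integrand is then positive on a neighborhood of $(u,v)$, and this neighborhood has positive mass because $\pi_S>0$ almost everywhere. By compactness, $G\ge\varepsilon$ for some $\varepsilon\in(0,1)$, and $G$ involves neither $N$ nor $a$.

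We finish with Doeblin's argument. Let $\Pi(z,\cdot)=\pi_S$. Then $K=(P_N^3-\varepsilon\Pi)/(1-\varepsilon)$ is a Markov kernel, and it preserves $\pi_S$ because $P_N$ does. From $P_N^3-\Pi=(1-\varepsilon)(K-\Pi)$ we obtain
\[
P_N^{3m+r}-\Pi=(1-\varepsilon)^m\,(K^mP_N^r-\Pi),\qquad m,r\ge0.
\]
Two probability measures are at distance at most $1$, so \eqref{eq:rate} follows.
\end{proof}

\section{Proofs in Section~\ref{sec:scaling}}

\subsection{Proof of Theorem~\ref{thm:accept}}\label{proof:accept}

Since $g''$ is bounded and $g'$ grows at most linearly, the functions $f'$, $f''$, $tf(t)$ and $(tf(t))'$ are integrable. Hence $\int f''=\int(tf)'=0$, that is,
\[
\E_f[g''(X)]=-\I,\qquad \E_f[Xg'(X)]=-1.
\]
Cauchy--Schwarz gives $\I\ge1$, with equality only for the standard Gaussian. Also $\kappa\le1$, with equality only for $\lambda=1$. Thus $\sigma>0$. Set $\eta=d^{-1/2}\log d$ and
\[
T(x)=\max_\psi\Big|\frac1d\sum_{i=1}^d\psi(x_i)-\E_f[\psi(X)]\Big|,\qquad
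\psi(t)\in\{t^2,\ tg'(t),\ g'(t)^2,\ g''(t)\}.
\]
Below, $d$ is large and implied constants depend only on $f,\lambda,\ell,N$.

\begin{lemma}\label{lem:one}
Suppose $T(x)\le2\eta$. Let $z=\SP^{-1}(x)$, $\hat z\sim Q_S(z,\cdot)$ and $\hat x=\SP(\hat z)$. There is a function $W_0$ of $(x,\hat z)$ with law $\mathcal{N}(-\sigma^2/2,\sigma^2)$ such that, with probability $1-O(d^{-2})$,
\[
\|\hat x-x\|^2=\ell^2+O(\eta),\qquad
\log\frac{\pi_S(\hat z)}{\pi_S(z)}=W_0+O(\eta\log d).
\]
\end{lemma}

\begin{proof}
Let $D=R^2+\|x\|^2$ and $b=1-z_{d+1}=2R^2/D$. The linear map
\[
U\mapsto\big(U-2(x^TU)x/D,\ \ 2R\,x^TU/D\big)
\]
preserves norms and takes $\Rd$ onto $z^\perp$. We may therefore take $\xi$ to be $h$ times the image of $U\sim\mathcal{N}(0,I_d)$. Put
\[
\rho=\|z+\xi\|=\sqrt{1+h^2\|U\|^2},\qquad
c=\rho\,(1-\hat z_{d+1})=\rho-1+b\,(1-h\,x^TU/R).
\]
Substituting $\hat z=(z+\xi)/\rho$ into $\SP$ gives the exact formulas
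\begin{equation}\label{eq:exact}
\Delta:=\hat x-x=\frac{RhU-(\rho-1)x}{c},\qquad
\frac{R^2+\|\hat x\|^2}{R^2+\|x\|^2}=\frac{\rho b}{c}.
\end{equation}

Write $g'(x)=(g'(x_i))_{i\le d}$. We work on the event that $\max_i|U_i|\le\log d$ and that each of
\[
x^TU,\qquad g'(x)^TU,\qquad \|U\|^2-d,\qquad \sum_ig''(x_i)(U_i^2-1)
\]
is at most $\sqrt d\log d$ in absolute value. Since $\|x\|$ and $\|g'(x)\|$ are $O(\sqrt d)$ and $g''$ is bounded, Chernoff bounds show that this event fails with probability at most $d\,e^{-\Omega(\log^2d)}=O(d^{-2})$.

Let $\theta=2/(1+\lambda)$, so that $\kappa=\lambda\theta^2=2\theta-\theta^2$. We have $dh=\ell\sqrt\kappa+O(1/d)$, and hence
\[
d(\rho-1)=\frac{\ell^2\kappa}2+O(\eta),\qquad b=\lambda\theta+O(\eta),\qquad
\frac cb-1=\frac{\rho-1}{b}-\frac{h\,x^TU}{R}=O\Big(\frac{\log d}d\Big).
\]
By \eqref{eq:exact}, with scalar error terms,
\[
\Delta=\big(\ell+O(\eta)\big)\frac U{\sqrt d}-\Big(\frac{\ell^2\theta}2+O(\eta)\Big)\frac xd .
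\]
The second vector has norm $O(d^{-1/2})$. It follows that $\|\Delta\|^2=\ell^2+O(\eta)$, that $\sum_ig''(x_i)\Delta_i^2=-\ell^2\I+O(\eta)$, and that $\sum_i|\Delta_i|^3\le\|\Delta\|^2\max_i|\Delta_i|=O(\eta)$. Taylor expansion of $g$ and of the logarithm now yields
\begin{align*}
\log\frac{\pi(\hat x)}{\pi(x)}&=\frac{\ell\,g'(x)^TU}{\sqrt d}+\frac{\ell^2}2(\theta-\I)+O(\eta\log d),\\
d\log\frac{\rho b}c&=\frac{\ell\theta\,x^TU}{\sqrt d}+\frac{\ell^2}2(\kappa-\theta)+O(\eta).
\end{align*}
Adding these, with $\nu=(g'(x)+\theta x)/\sqrt d$, we get
\[
\log\frac{\pi_S(\hat z)}{\pi_S(z)}=-\frac{\sigma^2}2+\ell\,\nu^TU+O(\eta\log d).
\]
Finally, $\|\nu\|^2=\I-2\theta+\theta^2+O(\eta)=\sigma^2/\ell^2+O(\eta)$ and $\nu^TU=O(\log d)$. So $W_0=-\sigma^2/2+\sigma\,\nu^TU/\|\nu\|$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accept}]
Let $H_d=\{T\le\eta\}$. Each $\psi(X)$ has finite variance, so $\pi(H_d)\to1$ by Chebyshev's inequality. Each $\psi$ also satisfies $|\psi(t+u)-\psi(t)|\le C(1+|t|+|u|)|u|$. By Cauchy--Schwarz, $x\in H_d$ and $\|\Delta\|=O(1)$ therefore imply $T(x+\Delta)\le\eta+O(d^{-1/2})\le2\eta$.

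Fix $x\in H_d$ and apply Lemma~\ref{lem:one} to the candidates to obtain $W$. With probability $1-O(d^{-2})$ we have $T(\SP(\hat z_j))\le2\eta$. In that case apply the lemma to the auxiliary points to obtain $V$; otherwise draw $V$ afresh with the required law. The conditional law of $V$ given the candidates is always the same, so all $2N-1$ variables are i.i.d. Outside an event of probability $O(d^{-2})$, they are within $O(\eta\log d)$ of the log-ratios $(w,v)$.

In \eqref{eq:phi}, $\log s$ and $\log s^*$ have bounded gradients. Hence $\log\phi_k^j$ is Lipschitz and nonpositive, so $\phi_k^j$ is Lipschitz and bounded by $1$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:esjd}}\label{proof:esjd}

\begin{proof}
Let $J=\|X(1)-X(0)\|^2$, and let $F$ be the event that the move is accepted. By Theorem~\ref{thm:accept}, $\PP(F)=N\E[\alpha_2^1]\to N\E[\phi_2^1(W,V)]$. By Lemma~\ref{lem:one} and $\pi(H_d)\to1$, we have $J-\ell^2\mathbf{1}_F\to0$ in probability. It remains to show convergence in $L^1$.

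Let $B$ be the event that $X(0)$ and the $N$ vectors $U$ generating the candidates all have squared norm at most $2d$. On $B$ we have $b\ge2\lambda/(2+\lambda)$, $h\,x^TU/R=O(d^{-1/2})$ and $\rho-1=O(1/d)$. So $J=O(1)$ on $B$ by \eqref{eq:exact}, and bounded convergence applies there.

For the complement, put $S_t=\|X(t)\|^2-d$. By stationarity, each $S_t$ is a sum of $d$ centered i.i.d.\ variables with finite third moment. The Marcinkiewicz--Zygmund inequality gives $\E|S_t|^3=O(d^{3/2})$ for such a sum, and likewise for $\|U\|^2-d$. Thus $\PP(B^c)=O(d^{-3/2})$ by Markov's inequality. Since $J\le4d+2|S_0|+2|S_1|$,
\[
\E[J\mathbf{1}_{B^c}]\le4d\,\PP(B^c)+4\big(\E[S_0^2]\,\PP(B^c)\big)^{1/2}=O(d^{-1/4}).\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:large}}

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{proof:ideal}

\begin{proof}
With $p=\pi_S/M$, the inequalities $p\le p^a\le1$ give
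\[
Q_\infty(z,y)=\frac{p(y)^a\,Q_S(z,y)}{\int p(u)^a\,Q_S(z,u)\,\dee u}\ \ge\ p(y)\,Q_S(z,y).
\]
The density $A_\infty$ of accepted moves therefore satisfies
\[
p(z)A_\infty(z,y)=p(z)Q_\infty(z,y)\wedge p(y)Q_\infty(y,z)\ \ge\ Q_S(z,y)\,p(z)\,p(y).
\]
This gives reversibility and \eqref{eq:key}, the only properties of the kernel used in Appendix~\ref{proof:main}.
\end{proof}

\end{document}
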